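\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\sss}{\boldsymbol{s}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\TT}{\boldsymbol{T}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\QQ}{\boldsymbol{Q}}
\newcommand{\RR}{\boldsymbol{R}}
\newcommand{\MPE}{\mathrm{MPE}}
\newcommand{\RRE}{\mathrm{RRE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\vskip0.1in}

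\begin{document}

\title{\bf Minimal Polynomial and Reduced Rank Extrapolation
Are Related by the Theorem of Pythagoras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $\sss_k^\MPE$ and $\sss_k^\RRE$ be the approximations that Minimal
Polynomial Extrapolation (MPE) and Reduced Rank Extrapolation (RRE) construct
from a sequence $\{\xx_m\}$ in $\C^N$, with any inner product. Suppose that
$k\geq1$ and that the differences $\xx_{i+1}-\xx_i$, $0\leq i\leq k$, are
linearly independent. Sidi proved that $\sss_k^\RRE=\sss_{k-1}^\RRE$ exactly
when $\sss_k^\MPE$ fails to exist, and that otherwise $\sss_k^\RRE$ is a convex
combination of $\sss_{k-1}^\RRE$ and $\sss_k^\MPE$, with weights given by the
residual norms. We give a short proof of these results under the same
hypotheses. After division by their squared norms, the three residuals involved
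are the orthogonal projections of one vector onto two perpendicular subspaces
and onto their sum, and MPE fails when its projection is zero. The proof uses no
matrix factorization, no orthonormal basis, and no formula for the coefficients
of either method.
\end{abstract}

\medskip\noindent{\bf Mathematics Subject Classification:} 65B05, 65F10, 65H10.

\medskip\noindent{\bf Keywords and expressions:} Vector extrapolation, MPE, RRE,
stagnation, orthogonal projection, Krylov subspace methods.

\section{Introduction}\label{se1}

{\em Minimal Polynomial Extrapolation} (MPE), due to Cabay and Jackson
\cite{CJ}, and {\em Reduced Rank Extrapolation} (RRE), due to Kaniel and Stein
\cite{KS}, Eddy \cite{Eddy}, and Me\v{s}ina \cite{Mes}, are standard ways of
estimating the limit of a slowly converging vector sequence $\{\xx_m\}$. Each
forms an affine combination $\sss_k$ of $\xx_0,\ldots,\xx_k$, whose coefficients
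come from a least squares problem for the differences $\xx_{i+1}-\xx_i$,
$0\leq i\leq k$. Surveys are given by Smith, Ford, and Sidi \cite{SFS}, by
Brezinski, Redivo-Zaglia, and Saad \cite{BRS}, and by Jbilou \cite{Jb}.

Sidi \cite[Theorems 3.1 and 3.2]{Sidi17} showed that the two methods are tied
together, whatever the origin of the sequence. If $k\geq1$ and the $k+1$
differences just mentioned are linearly independent, then
\begin{equation}\label{intro1}
\sss_k^\RRE=\sss_{k-1}^\RRE\quad\Leftrightarrow\quad
\sss_k^\MPE\ \text{does not exist},
\end{equation}
and, when $\sss_k^\MPE$ does exist,
\begin{equation}\label{intro2}
\mu_k\sss_k^\RRE=\mu_{k-1}\sss_{k-1}^\RRE+\nu_k\sss_k^\MPE,\qquad
\mu_k=\mu_{k-1}+\nu_k.
\end{equation}
Here each weight is the reciprocal of the squared norm of the corresponding
residual. His proof rests on a weighted QR factorization and on an explicit
solution of the RRE problem taken from \cite{Sidi91}.

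For linearly generated sequences, MPE and RRE become the {\em Full
Orthogonalization Method} (FOM) and the method of {\em Generalized Minimal
Residuals} (GMR); see Sidi \cite{Sidi88}. In that setting, \eqref{intro1} and
\eqref{intro2} go back to Brown \cite{Brown} and Weiss \cite{Weiss}. They have
been approached through Givens rotations (see Saad \cite{Saad}), through
residual smoothing (see Zhou and Walker \cite{ZW}), and through angles between
subspaces of a Hilbert space (see Eiermann and Ernst \cite{EE}). The approach
closest to ours is the classical one through kernel polynomials; see Stiefel
\cite{Stiefel} and, for a recent account, Beckermann, Mertens, and Vandebril
\cite[Sections 2.3 and 2.4]{BMV}.

We aim to give a simpler proof of Sidi's theorems, with nothing lost in
generality. The idea is to write the condition that the coefficients sum to one
as $\ip{\pp}{\vv}=1$ for a fixed vector $\pp$. Then RRE and MPE {\em both} pick
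the shortest solution $\vv$ of this equation in a subspace, and only the
subspace differs. The work is arranged as follows:
\begin{enumerate}
\item In Section \ref{se2}, we recall the two methods, and in Section
\ref{se3}, we state and prove the theorems. No result from the literature is
used in the proof.
\item In Section \ref{se4}, we return to Krylov subspace methods and compare the
proof with the earlier ones.
\end{enumerate}

Throughout, $\MM$ is a fixed hermitian positive definite $N\times N$ matrix, and
\[
\ip{\yy}{\zz}=\yy^*\MM\zz,\qquad \|\zz\|=\sqrt{\ip{\zz}{\zz}}.
\]
Length and orthogonality always refer to this inner product, which is linear in
its second argument. We write $\pp_W$ for the orthogonal projection of a vector
$\pp$ onto a subspace $W$. Our only tool is the following familiar description
of the point of a hyperplane nearest to the origin.

\begin{lemma}\label{le}
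The equation $\ip{\pp}{\vv}=1$ has a solution $\vv\in W$ if and only if
$\pp_W\neq\zero$. In that case, it has a unique shortest solution in $W$, and
this solution satisfies $\vv/\|\vv\|^2=\pp_W$.
\end{lemma}

\begin{proof}
For $\vv\in W$, the equation reads $\ip{\pp_W}{\vv}=1$, which is impossible if
$\pp_W=\zero$. Otherwise, $\vv=\pp_W/\|\pp_W\|^2$ is a solution. Any other
solution in $W$ differs from it by a vector orthogonal to $\pp_W$, and is
therefore longer. Finally, $\|\vv\|=1/\|\pp_W\|$, so $\vv/\|\vv\|^2=\pp_W$.
\end{proof}

\section{MPE and RRE in a weighted inner product}\label{se2}

\subsection{General preliminaries}

Let $\{\xx_m\}$ be any sequence in $\C^N$, and put
\[
\uu_i=\xx_{i+1}-\xx_i,\qquad V_j=\operatorname{span}\{\uu_0,\ldots,\uu_j\}.
\]
We assume from now on that
\begin{equation}\label{hyp}
k\geq1\quad\text{and}\quad \uu_0,\ldots,\uu_k\ \text{are linearly independent}.
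\end{equation}
This is the standing hypothesis $k<k_0$ of \cite{Sidi17}.

Scalars $\gamma_0,\ldots,\gamma_k$ with $\sum_{i=0}^k\gamma_i=1$ define an {\em
approximation} and its {\em residual},\footnote{In \cite{Sidi17}, the residual
is written $\UU_k\boldsymbol{\gamma}_k$ and the weighted norm
$[\![\,\cdot\,]\!]$.}
\begin{equation}\label{sr}
\sss=\sum_{i=0}^k\gamma_i\xx_i,\qquad \rr=\sum_{i=0}^k\gamma_i\uu_i.
\end{equation}
By \eqref{hyp}, $\rr$ is nonzero and determines the $\gamma_i$. The vector
$\sss$ determines them too, because
$\sss=\xx_0+\sum_{j=0}^{k-1}(\gamma_{j+1}+\cdots+\gamma_k)\uu_j$. Hence
\begin{equation}\label{same}
\text{two approximations are equal if and only if their residuals are equal.}
\end{equation}
Approximations of order $k-1$ are included here by taking $\gamma_k=0$.

\subsection{Definition of the $\gamma_i$ for MPE and RRE}

{\bf MPE.} Set $c_k=1$, and choose $c_0,\ldots,c_{k-1}$ to minimize the norm of
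\[
\qq=\sum_{i=0}^kc_i\uu_i.
\]
The approximation $\sss_k^\MPE$ is said to exist when
$\alpha=\sum_{i=0}^kc_i\neq0$. It is then given by \eqref{sr} with
$\gamma_i=c_i/\alpha$, so its residual is $\rr_k^\MPE=\qq/\alpha$.

\medskip\noindent
{\bf RRE.} Choose $\gamma_0,\ldots,\gamma_k$, with sum one, to minimize
$\|\rr\|$ in \eqref{sr}. The resulting vectors are $\sss_k^\RRE$ and
$\rr_k^\RRE$.

\medskip
At order zero, both methods give $\sss_0=\xx_0$ and $\rr_0=\uu_0$.

\section{The relation between MPE and RRE}\label{se3}

\subsection{Three projections and an identity}\label{sse31}

Since the $\uu_i$ are linearly independent, there is a vector $\pp$ with
$\ip{\pp}{\uu_i}=1$ for $0\leq i\leq k$. Then
$\ip{\pp}{\sum_i\gamma_i\uu_i}=\sum_i\gamma_i$, so the coefficients of a vector
$\vv\in V_k$ sum to one precisely when $\ip{\pp}{\vv}=1$.

For $j=k-1$ and $j=k$, the residual $\rr_j^\RRE$ is thus, by definition, the
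shortest solution of $\ip{\pp}{\vv}=1$ in $V_j$. Lemma \ref{le} gives
\begin{equation}\label{rre}
\pp_{V_j}=\frac{\rr_j^\RRE}{\|\rr_j^\RRE\|^2},\qquad j=k-1,\,k.
\end{equation}

Next, let $L$ be the line spanned by $\qq$. As $\ip{\pp}{\qq}=\alpha$, the same
equation has no solution in $L$ if $\alpha=0$, and otherwise has the single
solution $\qq/\alpha=\rr_k^\MPE$. Lemma \ref{le} gives
\begin{equation}\label{mpe}
\pp_L=\begin{cases}
\rr_k^\MPE/\|\rr_k^\MPE\|^2\neq\zero&\text{if $\sss_k^\MPE$ exists},\\
\zero&\text{if it does not.}
\end{cases}
\end{equation}

By its least squares definition, $\qq$ is the component of $\uu_k$ orthogonal to
$V_{k-1}$. So $V_k$ is the orthogonal sum of $V_{k-1}$ and $L$, and
\begin{equation}\label{key}
\pp_{V_k}=\pp_{V_{k-1}}+\pp_L,\qquad \pp_{V_{k-1}}\perp\pp_L.
\end{equation}

\subsection{Main results}\label{sse32}

The two theorems of \cite{Sidi17} are the cases $\pp_L=\zero$ and
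$\pp_L\neq\zero$ of \eqref{key}.

\begin{theorem}\label{th1}
Assume \eqref{hyp}. The following are equivalent:
\[
\text{\rm(i)}\ \ \sss_k^\MPE\ \text{does not exist};\qquad
\text{\rm(ii)}\ \ \rr_k^\RRE=\rr_{k-1}^\RRE;\qquad
\text{\rm(iii)}\ \ \sss_k^\RRE=\sss_{k-1}^\RRE.
\]
\end{theorem}

\begin{proof}
By \eqref{mpe} and \eqref{key}, (i) holds if and only if
$\pp_{V_k}=\pp_{V_{k-1}}$. By \eqref{rre}, this is equivalent to (ii), since the
map $\vv\mapsto\vv/\|\vv\|^2$ is its own inverse. By \eqref{same}, (ii) is
equivalent to (iii).
\end{proof}

\begin{theorem}\label{th2}
Assume \eqref{hyp}, and suppose that $\sss_k^\MPE$ exists. Then
\begin{align}
\frac{1}{\|\rr_k^\RRE\|^2}
&=\frac{1}{\|\rr_{k-1}^\RRE\|^2}+\frac{1}{\|\rr_k^\MPE\|^2},\label{norms}\\[1mm]
\frac{\rr_k^\RRE}{\|\rr_k^\RRE\|^2}
&=\frac{\rr_{k-1}^\RRE}{\|\rr_{k-1}^\RRE\|^2}
+\frac{\rr_k^\MPE}{\|\rr_k^\MPE\|^2},\label{resids}\\[1mm]
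\frac{\sss_k^\RRE}{\|\rr_k^\RRE\|^2}
&=\frac{\sss_{k-1}^\RRE}{\|\rr_{k-1}^\RRE\|^2}
+\frac{\sss_k^\MPE}{\|\rr_k^\MPE\|^2},\label{approx}
\end{align}
and $\|\rr_k^\RRE\|<\|\rr_{k-1}^\RRE\|$.
\end{theorem}

\begin{proof}
In view of \eqref{rre} and \eqref{mpe}, the identity \eqref{key} is
\eqref{resids}. The theorem of Pythagoras turns it into \eqref{norms}, which
implies the strict inequality. The linear map on $V_k$ that sends each basis
vector $\uu_i$ to $\xx_i$ sends each residual to its approximation, and so turns
\eqref{resids} into \eqref{approx}.
\end{proof}

\subsection{Implications of Theorems \ref{th1} and \ref{th2}}

Theorem \ref{th1} contains \eqref{intro1}, while \eqref{approx} and
\eqref{norms} are \eqref{intro2} with $\mu_j=\|\rr_j^\RRE\|^{-2}$ and
$\nu_k=\|\rr_k^\MPE\|^{-2}$. The two further formulas in
\cite[Section 3.2]{Sidi17} also follow. When $\sss_k^\MPE$ exists, solving
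\eqref{norms} for its last term gives
\[
\|\rr_k^\MPE\|=\frac{\|\rr_k^\RRE\|}
{\sqrt{1-\|\rr_k^\RRE\|^2/\|\rr_{k-1}^\RRE\|^2}},
\]
which explains why plateaus of RRE go together with peaks of MPE. Applying the
two theorems at the orders $1,\ldots,k$ and adding, we obtain
\[
\frac{1}{\|\rr_k^\RRE\|^2}=\sum_{i\in S_k}\frac{1}{\|\rr_i^\MPE\|^2},\qquad
S_k=\{i:\ 0\leq i\leq k,\ \sss_i^\MPE\ \text{exists}\}.
\]

\section{Krylov subspace methods and concluding remarks}\label{se4}

\subsection{Linear systems}

Suppose that $\xx_{m+1}=\TT\xx_m+\dd$, with $\II-\TT$ nonsingular. Then
\eqref{sr} gives $\rr=\dd-(\II-\TT)\sss$, the usual residual. Moreover,
$\sss_k^\MPE$ and $\sss_k^\RRE$ are the FOM and GMR iterates for
$(\II-\TT)\xx=\dd$, started at $\xx_0$ and taken in the same inner product
\cite[Theorem 2.4]{Sidi88}, \cite[Section 4.2]{Sidi17}. Under \eqref{hyp},
Theorems \ref{th1} and \ref{th2} therefore yield the relations of Brown and
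Weiss.

The implication can also be reversed. Given any sequence satisfying
\eqref{hyp}, define $\TT\uu_i=\uu_{i+1}$ for $i<k$, and let $\TT$ vanish on
$\uu_k$ and on $V_k^\perp$. Then $\TT$ is nilpotent, so $\II-\TT$ is
nonsingular. With $\dd=\xx_1-\TT\xx_0$, induction gives
$\xx_{m+1}=\TT\xx_m+\dd$ for $0\leq m\leq k$. Thus a proof of the relations
between FOM and GMR in a general inner product, combined with the equivalence
just quoted, also proves Sidi's theorems. For this reason, we include such proofs
in the comparison below.

\subsection{Comparison with earlier proofs}

\begin{enumerate}
\item Sidi \cite{Sidi17} factors $[\,\uu_0\,|\cdots|\,\uu_k\,]=\QQ_k\RR_k$ with
$\QQ_k^*\MM\QQ_k=\II$, expresses the coefficients of both methods through
$\RR_k$, and inverts $\RR_k$ by blocks. His central vector
$\RR_k^{-*}[1,\ldots,1]^T$ equals $\QQ_k^*\MM\pp$, the coordinate vector of
$\pp_{V_k}$. His identity (3.8) is therefore \eqref{key} written in coordinates.
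Once the vectors in it are recognized as projections, none of these computations
is needed.

\item The kernel polynomial argument \cite[Proposition 2.6 and (2.22)]{BMV}
constructs the orthonormal polynomials of the Arnoldi process and expands the
GMR residual in them. It finds the coefficients by the Cauchy--Schwarz
inequality, splits off the last term, and identifies that term with a multiple
of the FOM residual. Lemma \ref{le} is the extremal property of a reproducing
kernel on which this argument rests, and we claim no novelty for it. The
normalization $\rr/\|\rr\|^2$ is also known from the pseudoinverse formulas for
least squares residuals; see Liesen, Rozlo\v{z}n\'{\i}k, and Strako\v{s}
\cite{LRS}. What shortens the present proof is that the lemma is applied to MPE
as well as to RRE, with the same $\pp$, so that nothing has to be expanded or
identified afterwards.

\item The proofs by Givens rotations \cite{Saad} and by angles between subspaces
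\cite{EE} express both residuals through a sequence of sines and cosines. Those
by smoothing \cite{Weiss,ZW} solve a minimization problem for a combination of
residuals and use the mutual orthogonality of the FOM residuals. The proof above
needs no such auxiliary quantities and involves only the step from $k-1$ to $k$.
In particular, it is unaffected by failures of MPE at earlier orders, and it
obtains the failure at order $k$ and the regular case from the single identity
\eqref{key}.
\end{enumerate}

\end{document}
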